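# On the memory required by weak subgame perfect equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-player turn-based games on graphs in which a leaf is reachable from every vertex and the leaves carry $n$ different outcomes. Bruyère, Le Roux, Pauly and Raskin proved that such a game has a weak subgame perfect equilibrium (weak SPE), and stated that $n$ memory states suffice. We show that this bound fails for the machines that they define, whose memory is updated on vertices.

For $n\ge 3$ and an unrestricted number of players, the optimal bound is exactly $n\binom{n-1}{\lfloor (n-1)/2\rfloor}$. It is attained on a countable graph, and finite graphs already require $2^{n-o(n)}$ states. For a fixed number $k\ge3$ of players, the optimal bound on countable graphs is $kn-O(1)$. When memory is updated on edges, $n$ states do suffice, and they can be necessary on countable graphs. Our lower bounds apply to every weak SPE of the games that we construct.

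## 1 Introduction

A strategy profile is a *weak SPE* if no player, in any subgame, gains by changing finitely many of his decisions [3]. These equilibria exist in many games that have no SPE. The main theorem of [5] provides one whenever a leaf can be reached from each vertex, the outcome of a play that ends in a leaf depends only on that leaf, and the number $n$ of leaf outcomes is finite. The graph and the set of players may be infinite.

That theorem also states that Moore machines with $n$ states can implement the equilibrium. Corollary 4 of [5] states the same for prefix-independent games on finite graphs with $n$ bottom strongly connected components, and gives games that need $n-1$ states. The memory question thus appeared to be settled up to one state.

We show that the answer is exponential. Let
$$B(n)=n\binom{n-1}{\lfloor (n-1)/2\rfloor}\sim 2^n\sqrt{n/(2\pi)} .$$
With the games and machines of [5], our contributions are as follows.

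- $B(n)$ states always suffice, and so do $kn$ states if there are $k$ players (Theorem 1).
- Some games on *finite* graphs, with exponentially many players, require $2^{n-o(n)}$ states. A finite game with 8 leaves requires 9 states, which refutes both memory bounds stated in [5] (Theorem 2).
- For each $n\ge3$, some game on a *countable* graph requires $B(n)$ states (Theorem 3).
- For each fixed $k\ge 3$, some $k$-player games on countable graphs require $kn-O(1)$ states (Theorem 4).

The existence results of [5] are unaffected. The step that fails is the last paragraph of the proof of its Theorem 1, where the machine stores only the outcome currently promised. After a deviation from $v$ to $u$, the new promise must be chosen against the owner of $v$, but a machine that reads $u$ no longer knows $v$. The argument is valid for machines that read edges, and Theorem 3 shows that $n$ is then optimal.

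The difficulty in proving a lower bound is that a game usually has many weak SPEs. One can often avoid punishing a player by letting him take the move that he prefers. Our games rule this out for exponentially many players at once.

**Related work.** Weak SPEs come from [3]. Their existence for finitely many outcomes is implicit in [9]. Later work studies weak SPEs with prescribed payoffs, for $\omega$-regular objectives [4] and for mean-payoff objectives [2]. Terminal games without positional SPE appear in [1]. To our knowledge, the best previous lower bound in our setting is the bound $n-1$ of [5]. The triangles of Section 4 are modelled on the game $G_3$ of that paper.

Main [10] bounds the memory of Nash equilibria in reachability, safety and shortest-path games by a quadratic function of the number of players, using vertex updates. He points out that edge updates can be more concise, and gives a Nash equilibrium with prescribed winners in which the punisher must remember who deviated [10, Remark 1 and Example 3]. We prescribe nothing about the equilibrium.

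Our upper bound merges memory states along the chains of a partial order. This idea is known for zero-sum games [6, 8], where it also leads to a central binomial coefficient.

**Consequences for reactive synthesis.** In our games, every player considers a play that avoids the leaves to be worst. Weak SPEs and SPEs then coincide, so the bounds also hold for SPEs. They show that observing transitions instead of vertices can make the smallest equilibrium controller exponentially smaller.

**Structure of the paper.** Section 2 fixes the definitions, and Section 3 proves the upper bounds. Section 4 treats finite graphs. Section 5, which is independent of Section 4, treats countable graphs.

## 2 Preliminaries

### 2.1 Games

A *game* has a set $\Pi$ of players, a directed graph $(V,E)$ without dead ends, an initial vertex $v_0$, and an owner for each vertex. Each infinite path has an outcome, and each player $i$ has a strict linear order $\prec_i$ on the outcomes. We write $\prec_v$ for the order of the owner of $v$. *Plays* and *histories* are the infinite and the finite paths from $v_0$.

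A *leaf game* is a game that satisfies the hypotheses of [5, Theorem 1]. It has a set $L$ of *leaves*, whose only outgoing edges are loops, such that:

1. some leaf is reachable from each vertex;
2. all infinite paths that reach a leaf $l$ have the same outcome $o_l$;
3. the set $O_L=\{o_l\mid l\in L\}$ is finite.

Throughout, $n=|O_L|$. A leaf game is *terminal* if all other infinite paths have an outcome $\bot\notin O_L$ that every player ranks last. The outcome function is then prefix-independent. If the graph is finite, its bottom strongly connected components are the leaves.

Our examples are terminal games with one leaf per outcome of $O_L$. We identify that leaf with its outcome and give it an arbitrary owner.

### 2.2 Strategies

A *strategy* $\sigma_i$ maps each history $hv$, with $v$ owned by $i$, to a successor of $v$. As in [5], a *Moore machine* has a finite set $M$ of states, an initial state $m_0$, an update function $\alpha_U:M\times V\to M$ and a next-move function $\alpha_N$. It encodes the strategy
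$$\sigma_i(hv)=\alpha_N(\widehat\alpha_U(m_0,h),v),$$
where $\widehat\alpha_U(m_0,h)$ is the state reached after reading $h$.

An *edge machine* has instead an update function $M\times E\to M$. Its move at $hv$ depends on $v$ and on the state reached after reading all the edges of $hv$. Unless we say otherwise, machines are Moore machines.

Fix a strategy $\sigma_J$ of a player $J$. Two histories $h,h'$ are *separated* if $\sigma_J(hg)\ne\sigma_J(h'g)$ for some nonempty path $g$ for which both sides are defined. A Moore machine for $\sigma_J$ is in different states after reading separated histories.

### 2.3 Weak subgame perfect equilibria

Given a strategy profile $\bar\sigma$, the *value* $\mathrm{val}(h)$ of a history is the outcome of the play that begins with $h$ and then follows $\bar\sigma$. To check that $\bar\sigma$ is a weak SPE, it is enough to consider deviations at a single history ([3]; see [5, Proposition 1]). Hence $\bar\sigma$ is a weak SPE if and only if every history $hv$ satisfies
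$$\mathrm{val}(hv)=\max\nolimits_{\prec_v}\{\mathrm{val}(hvu)\mid (v,u)\in E\}.\tag{1}$$
In a terminal game, a profitable deviation reaches a leaf, so it needs only finitely many changes. Every weak SPE of a terminal game is therefore an SPE.

A game *requires $s$ states* if, in each of its weak SPEs, the strategy of some player has no machine with fewer than $s$ states. We use the existence part of [5, Theorem 1] (see also [9]).

**Proposition 1 ([5]).** *Every leaf game has a weak SPE.*

Given a weak SPE, let $\Lambda(v)$ be the set of values of the histories that end in $v$.

**Lemma 1.** *In a weak SPE of a terminal game, no history has value $\bot$. If $o\in\Lambda(v)$, there is a path from $v$ to a leaf with outcome $o$ such that $o\in\Lambda(u)$ for all its vertices $u$.*

*Proof.* By (1), if a history has value $\bot$, then so do all its extensions. This is impossible, since one of them ends in a leaf. For the second claim, follow $\bar\sigma$ from a history that ends in $v$ and has value $o$. ∎

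For $c\in O_L$ and $H\subseteq O_L\setminus\{c\}$, let $P(c,H)$ denote a player for whom the outcomes better than $c$ are exactly those of $H$. A *$(c,H)$-filter* is a vertex $v$ of $P(c,H)$ that has the leaf $c$ among its successors. By (1), $\mathrm{val}(hv)$ lies in $H\cup\{c\}$. It equals $c$ if and only if no successor $u$ has $\mathrm{val}(hvu)\in H$.

## 3 General upper bounds

We first establish the bounds that replace those of [5].

**Theorem 1.** *Every leaf game has a weak SPE encoded by Moore machines with at most $B(n)$ states, and with at most $kn$ states if there are $k$ players. Edge machines with $n$ states also suffice.*

The machine stores a list of outcomes and always aims at the first one that is still available. The list begins with the current promise, followed by the outcomes that would deter the player who has just moved.

*Proof.* Discard the vertices that are unreachable from $v_0$. Make the game terminal by giving the outcome $\bot$ to all paths that avoid the leaves. Take a weak SPE of this game and its sets $\Lambda(v)$, which are nonempty.

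For $o\in\Lambda(v)$, let $\mathrm{next}(v,o)$ be the successor of $v$ on a shortest path as in Lemma 1, or $v$ itself if $v$ is a leaf. Put $X(v,o)=\{p\in O_L\mid p\preceq_v o\}$. By (1), this set meets $\Lambda(u)$ for every successor $u$ of $v$.

For fixed $o$, the subsets of $O_L$ that contain $o$ form a Boolean lattice of dimension $n-1$. By the theorems of Sperner and Dilworth, this lattice is covered by $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ maximal chains. A maximal chain consists of the nonempty prefixes of a listing of $O_L$ that starts with $o$. We obtain a set $M$ of at most $B(n)$ lists with the following property: whenever $o\in X\subseteq O_L$, some list $m_{o,X}\in M$ starts with $o$ and has $X$ as the set of its first $|X|$ entries.

Let $m[v]$ be the first entry of $m$ that belongs to $\Lambda(v)$. All players use the state set $M$, a common initial state, and the functions
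$$\alpha_N(m,v)=\mathrm{next}(v,o),\qquad \alpha_U(m,v)=m_{o,X(v,o)},\qquad\text{where } o=m[v].$$

Suppose that the state after $h$ is $m$, and let $o=m[v]$. The next list starts with $o$, and $o\in\Lambda(\mathrm{next}(v,o))$. So $o$ is selected again at each step until a leaf is reached, and the new profile has $\mathrm{val}(hv)=o$. For the same reason, each successor $u$ of $v$ satisfies
$$\mathrm{val}(hvu)=m_{o,X(v,o)}[u]\in X(v,o).$$
Thus (1) holds. It also holds in the original game, because the profile reaches a leaf from every history.

The list $m_{o,X(v,o)}$ depends only on $o$ and on the owner of $v$. Starting from one of these lists, we use at most $kn$ states. An edge machine stores only $o$, and replaces it by $m_{o,X(v,o)}[u]$ on reading $(v,u)$. ∎

**Corollary 1.** *A prefix-independent game on a finite graph with $n$ bottom strongly connected components has a weak SPE with at most $B(n)$ states.*

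*Proof.* Following [5], fix in each bottom component a positional profile that leads to one simple cycle. A single deviation inside the component does not change the outcome. Treat its vertices as leaves with that outcome, apply Theorem 1, and note that $B$ is nondecreasing. ∎

## 4 Lower bounds on finite graphs

We now show that the base 2 of these upper bounds is optimal, even on finite graphs.

**Theorem 2.**

*(i) For each $D\ge1$, some terminal game with $O(3^D)$ vertices and $3D+2$ leaves requires $3^D$ states.*

*(ii) For each $\delta\in(0,1)$ and all large enough $n$, some terminal game on a finite graph with $n$ leaves requires $(2-\delta)^n$ states.*

The case $D=2$ gives the game with 8 leaves that requires 9 states. These games have exponentially many players, which is unavoidable by Theorem 1. We do not know whether finite graphs attain $B(n)$ exactly.

Both parts use one construction, based on a tree whose nodes carry outcomes. The players below a node would like to obtain its outcome. They can reach it only if the players below some sibling are, after some history, denied theirs. Many players must therefore be disappointed at some point, and a single player has to remember how to deter each of them.

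### 4.1 Games built from tournaments

Let $A$ be a finite set of *letters*. A *tournament tree* is a finite rooted tree with the following structure.

- Each node $x$ other than the root carries a letter $c(x)$. No letter is repeated along a branch.
- The children of each node are partitioned into *groups*. The nodes of a group carry distinct letters and form a tournament: for distinct $x,y$ in the group, exactly one of $x\to y$ and $y\to x$ holds.

Childless nodes are called *tips*. We write $x\sqsubseteq y$ if $x$ is $y$ or an ancestor of $y$. Let $H(x)$ be the set of letters on the path from the root to $x$, including $c(x)$.

The associated terminal game has $O_L=A\cup\{z,z'\}$, with two new outcomes $z,z'$. Apart from the leaves, its vertices are the following filters.

| Vertex | Filter | Successors other than its leaf |
|---|---|---|
| $r_x$, for an internal node $x$ | $(z,H(x))$ | $r_y$, for each child $y$ of $x$ |
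| $r_t$, for a tip $t$ | $(z,H(t))$ | $u_{xy}$, whenever one of $x,y$ is $\sqsubseteq t$ and the letter of the other is not in $H(t)$ |
| $j_x$, for a non-root node $x$ | $(z',A)$ | $r_x$ |
| $u_{xy}$, for an arc $x\to y$ | $(c(y),H(x))$ | $j_x$ |

The initial vertex is $r_{\mathrm{root}}$. All vertices $j_x$ belong to the same player $J=P(z',A)$, whose memory we shall bound from below.

### 4.2 Intermediate results

Fix a weak SPE. By the definition of filters, a history $g$ that ends in $u_{xy}$ is of exactly one of two types.

- *Type 1:* $\mathrm{val}(gj_xr_x)=z$, player $J$ moves to $z'$ at $gj_x$, and $\mathrm{val}(g)=c(y)$.
- *Type 2:* $\mathrm{val}(gj_xr_x)\in H(x)$, player $J$ moves to $r_x$ at $gj_x$, and $\mathrm{val}(g)=\mathrm{val}(gj_xr_x)$.

Note that $c(y)\notin H(x)$. Call a node $x$ *live* if $z\in\Lambda(r_x)$. The root is live, since $H(\mathrm{root})=\emptyset$.

**Lemma 2.**

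*(a) If $c(y)\in\Lambda(r_y)$, then $x\to y$ for some live node $x$.*

*(b) If $y$ is a child of a live node, then $y$ is live or $x\to y$ for some live node $x$.*

*Proof.* (a) Let $a=c(y)$, and take a path from $r_y$ to the leaf $a$ as in Lemma 1. Let $W$ be the set of all vertices $r_x$, $j_x$ and $u_{xx'}$ with $y\sqsubseteq x$. No vertex of $W$ has the leaf $a$ as a successor: for $u_{xx'}\in W$, we have $a\in H(x)$ and $c(x')\notin H(x)$.

The path thus leaves $W$ towards a vertex that is not a leaf. It can do so only by an edge $(r_t,u_{xx'})$, where $t$ is a tip, $y\sqsubseteq t$ and $y\not\sqsubseteq x$. Write $\{x,x'\}=\{w,w'\}$, with $w\sqsubseteq t$ and $c(w')\notin H(t)$. We have
$$a\in\Lambda(u_{xx'})\subseteq H(w)\cup\{c(w')\}.$$
Since $a\in H(t)$, it follows that $a\in H(w)$. Both $y$ and $w$ lie on the branch of $t$, where no letter is repeated, so $y\sqsubseteq w$.

If $w$ were strictly below $y$, both $x$ and $x'$ would be, contrary to $y\not\sqsubseteq x$. Hence $w=y$, and so $x'=y$. Some history ending in $u_{xy}$ therefore has value $c(y)$. It is of type 1, so $x$ is live.

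(b) Let $p$ be the parent of $y$, and let $h$ end in $r_p$ with value $z$. Then $\mathrm{val}(hr_y)\notin H(p)$, so this value is $z$ or $c(y)$. In the first case $y$ is live, and in the second case (a) applies. ∎

For each live tip $t$, fix a history $h_t$ that ends in $r_t$ and has value $z$.

**Lemma 3.** *Let $x,y$ be distinct nodes of one group, and let $t\sqsupseteq x$ and $t'\sqsupseteq y$ be live tips. If $c(y)\notin H(t)$ and $c(x)\notin H(t')$, then $h_t$ and $h_{t'}$ are separated.*

*Proof.* By symmetry, assume that $x\to y$. The vertex $u_{xy}$ is a successor of both $r_t$ and $r_{t'}$. The value of $h_tu_{xy}$ is outside $H(t)\supseteq H(x)$, so this history is of type 1. The value of $h_{t'}u_{xy}$ is outside $H(t')$, which contains $c(y)$, so this history is of type 2. Hence $J$ makes different moves at $h_tu_{xy}j_x$ and $h_{t'}u_{xy}j_x$. ∎

### 4.3 Proof of Theorem 2

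*Proof of (i).* Take the complete ternary tree of depth $D$, and let $A=\{1,\dots,D\}\times\{0,1,2\}$. Three siblings at depth $d$ carry the letters $(d,0),(d,1),(d,2)$ and form one directed triangle.

By Lemma 2(b), every live internal node has a live child. So every live node is, or lies above, a live tip.

Consider a triangle $w\to x\to y\to w$ with $y$ live, and a live tip $t\sqsupseteq y$. The vertex $u_{xy}$ is a successor of $r_t$. The value of $h_tu_{xy}$ lies in $H(y)\cup\{c(x)\}$ but not in $H(t)$, so it is $c(x)$. This history is of type 2, whence $c(x)\in\Lambda(r_x)$. By Lemma 2(a), $w$ is live. The same argument, applied to $w$, shows that $x$ is live.

By induction on the depth, all $3^D$ tips are live. Their histories are pairwise separated by Lemma 3. ∎

For (ii), we replace the triangles by larger tournaments and let every letter occur at every depth. Lemma 3 no longer separates all pairs of tips, so we count how many tips can share a state.

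*Proof of (ii).* Fix $\varepsilon\le 1/3$ with $1/\varepsilon$ a positive integer, and put $K=\varepsilon^{-2}$. A set of vertices of a tournament is *dominating* if every other vertex receives an arc from it. Erdős [7] proved that there is a finite tournament whose dominating sets all have at least $K$ elements. Fix one, and let $Q$ be its number of vertices.

Let $|A|=N=n-2$ be large, and put $D=\lfloor (N-Q)/2\rfloor$. Each node $p$ at depth $d<D$ has one group of children for each $Q$-element subset of $A\setminus H(p)$. This group carries those letters and is a copy of the fixed tournament. The nodes at depth $D$ are the tips.

*Selecting live tips.* Given a weak SPE, we select live nodes from the root downwards, beginning with the root itself. Let $p$ be selected, at depth $d<D$. By Lemma 2(b), each group of children of $p$ contains at least $K$ live nodes.

As long as at least $Q$ letters of $A\setminus H(p)$ are carried by no selected child of $p$, take a group on $Q$ such letters and select $K$ of its live nodes. We call these $K$ nodes a *bundle*. At the end, the selected children carry distinct letters, there are at least $N-d-Q$ of them, and they form at most $N/K$ bundles. The number of selected tips is therefore at least
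$$\prod_{d=0}^{D-1}(N-Q-d)=D!\binom{N-Q}{D}.\tag{2}$$

*Counting the tips that share a state.* Fix a machine for $J$ and one of its states. Let $\mathcal C$ be the set of selected tips $t$ such that $h_t$ leads to this state, and let $\mathcal C_p=\{t\in\mathcal C\mid p\sqsubseteq t\}$. When $\mathcal C_p\ne\emptyset$, put
$$R(p)=\bigcap_{t\in\mathcal C_p}H(t)\supseteq H(p),\qquad s(p)=D-|R(p)|\ge0 .$$
Let $\theta=1+\varepsilon$ and $b=\lceil\varepsilon N\rceil$. We claim that such a node $p$, at depth $d$, satisfies
$$|\mathcal C_p|\le\theta^{2s(p)}\prod_{i=1}^{D-d}(i+b).\tag{3}$$
This is clear for tips. By induction from the tips upwards, it suffices to prove that
$$\sum_x\theta^{-2(s(p)-s(x))}\le D-d+b,\tag{4}$$
where $x$ ranges over the children of $p$ with $\mathcal C_x\neq\emptyset$. These children are selected and satisfy $R(x)\supseteq R(p)$.

The children with $c(x)\in R(p)$ carry distinct letters of $R(p)\setminus H(p)$. There are at most $D-d$ of them, and each contributes at most 1 to (4).

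Now let $Y$ be the set of the remaining children in one bundle. By Lemma 3, any distinct $x,y\in Y$ satisfy $c(y)\in R(x)$ or $c(x)\in R(y)$. Let $e(x)$ be the number of $y\in Y\setminus\{x\}$ with $c(y)\in R(x)$. No letter of $Y$ belongs to $R(p)$, so
$$s(p)-s(x)\ge1+e(x).$$
List $Y$ as $x_1,x_2,\dots$ in nondecreasing order of $e$. Counting the pairs among the first $i$ nodes gives $i\,e(x_i)\ge\binom i2$, and hence $2(s(p)-s(x_i))\ge i$.

Thus $Y$ contributes at most $\sum_{i\ge1}\theta^{-i}=1/\varepsilon$ to (4). Over all bundles, this gives at most $N/(K\varepsilon)=\varepsilon N\le b$. This proves (4), and therefore (3).

*Conclusion.* At the root, for large $N$, (3) gives
$$|\mathcal C|\le\theta^{2D}D!\binom{D+b}{b}\le\theta^{N}D!\binom Nb .$$
By (2), the machine has at least $\binom{N-Q}{D}\big/\big(\theta^N\binom Nb\big)$ states. For fixed $\varepsilon$, the binary logarithm of this number is
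$$\big(1-\log_2(1+\varepsilon)-\eta(\varepsilon)\big)N+O(\log N),$$
where $\eta$ is the binary entropy function. The coefficient of $N$ tends to 1 as $\varepsilon\to0$. It remains to choose $\varepsilon$ so that it exceeds $\log_2(2-\delta)$. ∎

## 5 Tight lower bounds on countable graphs

We turn to countable graphs, where we can match each of the three bounds of Theorem 1. The graphs below have vertices with infinitely many successors, as [5] allows.

**Theorem 3.** *For each $n\ge3$, some terminal game with $n$ leaves, finitely many players and a countable graph requires $B(n)$ states. With edge machines, it requires $n$ states.*

**Theorem 4.** *For each $k\ge3$ and $n\ge4k^2+5$, some terminal game with $n$ leaves, $k$ players and a countable graph requires $k(n-4k^2-4)$ states. With edge machines, it requires $n-4$ states.*

For $n=3,4,5$, the optimal bounds are thus $6,12,30$. Theorem 4 shows that three players are enough to exceed $n$ states. We leave the case of two players open.

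### 5.1 A general construction

Both theorems follow from one statement about preferences. Fix a finite set $O_L$ and players with orders on it. A *step* is a map $x\mapsto\max_{\prec_i}(x,c)$ on $O_L$, where $i\in\Pi$ and $c\in O_L$.

A set $C\subseteq O_L$ is *switchable* if $|C|\ge3$ and, for all $o,a,b\in C$, some composition of steps sends $o$ to $a$ and every other element of $O_L$ to $b$.

A nonempty set $S\subseteq C\times\Pi$ is *conflicting* if, for all distinct $(o,i),(o,i')\in S$ with the same outcome, there are $a,b\in C$ such that
$$a\prec_i o\prec_i b\qquad\text{and}\qquad b\prec_{i'}o\prec_{i'}a.\tag{5}$$
Such a set is finite, since there are finitely many orders on $O_L$.

**Proposition 2.** *Let $C$ be switchable, and let $S\subseteq C\times\Pi$ be conflicting. Then some terminal game on a countable graph, with these players, leaf outcomes and preferences, requires $|S|$ states. If every outcome of $C$ occurs in $S$, it requires $|C|$ states with edge machines.*

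The game simulates a counter that tries to exceed its own value. The test "the counter lies in the interval $I$" is passed on only if certain players $i$ settle for certain outcomes $o$, with $(o,i)\in S$. The counter cannot stay bounded, so many disjoint intervals must pass their tests. This forces all the situations in $S$ to occur.

*Switches and gates.* Given a vertex $v$ and $o,a,b\in C$, take a composition of steps as in the definition of a switchable set. Build a fresh path that leads to $v$ and has one vertex for each step, with the step applied first placed next to $v$. The vertex for $x\mapsto\max_{\prec_i}(x,c)$ belongs to $i$ and has the leaf $c$ as its other successor.

The first vertex of this path is the *switch* $[v=o\;?\;a:b]$. By (1), its value is $a$ if the value at the end of the path is $o$, and $b$ otherwise.

Fix a player $J$ and three outcomes $\mathsf F\prec_J\mathsf X\prec_J\mathsf T$ in $C$. The *disjunction* of a nonempty countable family of vertices is a fresh vertex of $J$ with these vertices as its successors. The *negation* of $v$ is $[v=\mathsf T\;?\;\mathsf F:\mathsf T]$. *Conjunctions* are built from these by De Morgan's law.

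*The game.* An *interval* is a set $[p,q]\subseteq\mathbb N$ with $p\le q<\infty$. A *schedule* $\tau$ assigns pairwise disjoint intervals to the members of $S$. For a map $\varphi:S\to C$, let $z_\varphi$ be the $\prec_J$-least element of its range. Let $\varphi_0$ be the map $(o,i)\mapsto o$.

The game has the following vertices, together with the leaves, switches and gates that they use.

1. The vertex $w_0$ is the leaf $\mathsf T$, and $w_{p+1}=\bigvee\{g_I\mid\min I\ge p\}$ for $p\in\mathbb N$.
2. For each interval $[p,q]$, let $e_{[p,q]}=w_p\wedge\neg w_{q+1}$.
3. For each interval $I$, the vertex $j_I$ belongs to $J$. Its successors are $e_I$ and the leaf $\mathsf X$.
4. For each schedule $\tau$ and map $\varphi:S\to C$, the vertex $u_{\tau,\varphi}$ belongs to $J$. Its successors are the switches $[j_{\tau(\nu)}=\mathsf T\;?\;\varphi(\nu):z_\varphi]$, for $\nu\in S$.
5. For each schedule $\tau$ and $\nu=(o,i)\in S$, the vertex $v_{\tau,\nu}$ belongs to $i$. Its successors are $u_{\tau,\varphi_0}$ and all $u_{\tau,\varphi}$ such that $\varphi(\nu)\prec_i o$ and $o\notin\varphi(S)$.
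6. For each interval $I$, the vertex $g_I$ is the conjunction of the switches $[v_{\tau,\nu}=\varphi_0(\nu)\;?\;\mathsf T:\mathsf F]$, over all $\tau,\nu$ with $\tau(\nu)=I$.

The initial vertex is $w_1$, so every $g_I$ is reachable. The graph is countable, and a leaf is reachable from each vertex. Informally, $w_p$ says that the counter is at least $p$, and $e_I$ says that it lies in $I$.

### 5.2 Intermediate results

Fix a weak SPE, and write $v\equiv c$ when $\Lambda(v)\subseteq\{c\}$. The vertices $w_p$, $e_I$ and $g_I$ take only the values $\mathsf F$ and $\mathsf T$. For gates whose inputs take only these two values, (1) gives the following rules.

- A disjunction is $\equiv\mathsf T$ if one of its inputs is, and $\equiv\mathsf F$ if all its inputs are.
- Negation exchanges $\equiv\mathsf T$ and $\equiv\mathsf F$. Conjunctions therefore satisfy the dual rules.
- If $\mathsf T\in\Lambda(g)$ for a conjunction $g$, then $\mathsf T\in\Lambda(v)$ for each of its inputs $v$.

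At $j_I$, either $J$ moves to $e_I$ and the value is $\mathsf T$, or $J$ moves to the leaf and the value is $\mathsf X$. The second case occurs exactly when the value at $e_I$ would be $\mathsf F$.

**Lemma 4.** *If $e_I\equiv\mathsf T$, and $e_{I'}\equiv\mathsf F$ for every interval $I'$ disjoint from $I$, then $g_I\equiv\mathsf T$.*

*Proof.* Let $\tau(\nu)=I$, with $\nu=(o,i)$. Then $j_{\tau(\nu)}\equiv\mathsf T$, and $j_{\tau(\nu')}\equiv\mathsf X$ for all $\nu'\ne\nu$. Since $z_\varphi\preceq_J\varphi(\nu)$, we get $u_{\tau,\varphi}\equiv\varphi(\nu)$ for every $\varphi$.

One successor of $v_{\tau,\nu}$ thus always yields $o$, and the others always yield outcomes that are worse for $i$. Hence $v_{\tau,\nu}\equiv o$. So all inputs of $g_I$ are $\equiv\mathsf T$. ∎

**Lemma 5.** *There is a schedule $\tau$ such that $o\in\Lambda(v_{\tau,\nu})$ for every $\nu=(o,i)\in S$.*

*Proof.* Call an interval $I$ *active* if $\mathsf T\in\Lambda(g_I)$. Suppose that there is a $q$ such that every active interval has its minimum below $q$. Then $w_r\equiv\mathsf F$ for all $r>q$.

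Let $p\le q$, and assume that $w_0,\dots,w_p$ are all $\equiv\mathsf T$, as is the case for $p=0$. Then $e_{[p,q]}\equiv\mathsf T$. If $[p',q']$ is disjoint from $[p,q]$, then either $q'<p$ and $w_{q'+1}\equiv\mathsf T$, or $p'>q$ and $w_{p'}\equiv\mathsf F$. In both cases $e_{[p',q']}\equiv\mathsf F$. Lemma 4 gives $g_{[p,q]}\equiv\mathsf T$, and therefore $w_{p+1}\equiv\mathsf T$.

By induction, $g_{[q,q]}\equiv\mathsf T$. This vertex is reachable, so $[q,q]$ is active, a contradiction.

Active intervals thus have arbitrarily large minima. As intervals are finite, some schedule $\tau$ uses only active ones. For each $\nu$, the rule for conjunctions, applied to $g_{\tau(\nu)}$, gives the claim. ∎

*Proof of Proposition 2.* Take $\tau$ from Lemma 5, and write $u_\varphi$ for $u_{\tau,\varphi}$. For each $\nu=(o,i)\in S$, fix a history $h_\nu$ that ends in $v_{\tau,\nu}$ and has value $o$.

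The value of a history that ends in $u_\varphi$ belongs to $\varphi(S)$. It is determined by the moves of $J$ at the vertices $j_{\tau(\nu')}$, $\nu'\in S$, when these are reached from $u_\varphi$ along the fixed paths of item 4. Consequently, if $hu_\varphi$ and $h'u_\varphi$ are histories with different values, then $h$ and $h'$ are separated.

Among the successors of $v_{\tau,\nu}$, only $u_{\varphi_0}$ can yield $o$. Therefore
$$\mathrm{val}(h_\nu u_{\varphi_0})=o.\tag{6}$$
This separates $h_\nu$ from $h_{\nu'}$ whenever $\nu$ and $\nu'$ have different outcomes.

Now let $\nu=(o,i)$ and $\nu'=(o,i')$ be distinct, and take $a,b$ as in (5). Let $\varphi$ send $\nu$ to $a$ and all other members of $S$ to $b$. Then $u_\varphi$ is a successor of both $v_{\tau,\nu}$ and $v_{\tau,\nu'}$. By (1), $\mathrm{val}(h_\nu u_\varphi)=a$ and $\mathrm{val}(h_{\nu'}u_\varphi)=b$. The $|S|$ histories $h_\nu$ are thus pairwise separated.

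Finally, the histories $h_\nu u_{\varphi_0}$ all end in the same vertex. If an edge machine for $J$ is in the same state after two of them, then $J$ moves identically on all their continuations, so they have the same value. By (6), the machine needs one state for each outcome that occurs in $S$. ∎

### 5.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take all the players $P(c,H)$, and let $C=O_L$. The step of $P(c,H)$ with constant $c$ fixes the elements of $H$ and sends everything else to $c$.

We check that $C$ is switchable. If $a=b$, use the step of $P(a,\emptyset)$. Otherwise, begin with the step of $P(c,\{o\})$ for some $c\ne o$. Two values remain, the image of $o$ and the common image of the other outcomes. The step of $P(c',\{x\})$ keeps either one of them, $x$, and moves the other to any $c'\ne x$. Since $n\ge3$, such moves reach every ordered pair $(a,b)$ of distinct outcomes.

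Let $S$ consist of the pairs $(o,P(o,H))$ with $|H|=\lfloor (n-1)/2\rfloor$. Distinct sets $H,H'$ of equal size are incomparable, so (5) holds with $a\in H'\setminus H$ and $b\in H\setminus H'$. Every outcome occurs in $S$, and $|S|=B(n)$. Proposition 2 applies. ∎

*Proof of Theorem 4.* Let $O_L=\{0,\dots,n-1\}$ and $C=\{2,\dots,n-3\}$. Call $1,\dots,n-2$ the *inner* numbers. Player 1 prefers larger numbers, and player 2 prefers smaller ones. The order of player 3 satisfies
$$\text{odd inner numbers}\ \prec_3\ n-1\ \prec_3\ 0\ \prec_3\ \text{even inner numbers}.$$

*The set $C$ is switchable.* For $a\le b$, one step of player 1 and one of player 2 give the map $\kappa_{a,b}(x)=\min(\max(x,a),b)$.

Next, apply in turn the step of player 3 with constant $0$, the step of player 2 with constant $1$, and the step of player 3 with constant $n-1$. The resulting map $\pi$ sends the even inner numbers to $n-1$ and everything else to $0$.

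For $o\in C$, the map $\pi\circ\kappa_{o-1,o+1}$ sends $o$ to one of $0$ and $n-1$, and all other outcomes to the other one. The map $\pi\circ\kappa_{2,3}$ exchanges $0$ and $n-1$. After this exchange if necessary, $\kappa_{\min(a,b),\max(a,b)}$ produces the required values $a$ and $b$.

*A large conflicting set.* Call the $2k^2$ largest elements of $C$ *large*, and the $2k^2$ smallest *small*. Choose distinct outcomes $a_{ij}$, one for each ordered pair of distinct players, as follows.

- The outcome $a_{ij}$ is large if $i=1$ or $j=2$, and small otherwise.
- It is even if $i=3$, and odd otherwise.

Each player $i\ge3$ ranks the outcomes $a_{ij}$ above all other leaf outcomes, and the outcomes $a_{ji}$ below all others. For player 3, this agrees with the order prescribed above.

If $o\in C$ is neither large nor small, then $a_{ji}\prec_i o\prec_i a_{ij}$ for all distinct players $i,j$. Let $S$ contain all $k$ pairs $(o,i)$ for each such $o$, and the single pair $(o,1)$ for each other $o\in C$. Then $S$ is conflicting, every outcome of $C$ occurs in it, and $|S|\ge k(n-4-4k^2)$. Since $|C|=n-4$, Proposition 2 gives both bounds. ∎

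## References

1. E. Boros, K. Elbassioni, V. Gurvich, K. Makino. On Nash equilibria and improvement cycles in pure positional strategies for Chess-like and Backgammon-like $n$-person games. *Discrete Mathematics* 312, 2012.
2. L. Brice. The weak negotiation function. arXiv:2611.34442, 2026.
3. T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. *CSL 2015*, LIPIcs 41, 504–518.
4. T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin. Constrained existence problem for weak subgame perfect equilibria with $\omega$-regular Boolean objectives. arXiv:1806.05544, 2018.
5. V. Bruyère, S. Le Roux, A. Pauly, J.-F. Raskin. On the existence of weak subgame perfect equilibria. *Information and Computation* 276, 104553, 2021. Statements and numbering are those of arXiv:1612.01402.
6. T. Colcombet, N. Fijalkow, F. Horn. Playing safe. *FSTTCS 2014*.
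7. P. Erdős. On a problem in graph theory. *The Mathematical Gazette* 47, 220–223, 1963.
8. N. Fijalkow, F. Horn. The surprizing complexity of generalized reachability games. arXiv:1010.2420, 2010.
9. J. Flesch, J. Kuipers, A. Mashiah-Yaakovi, G. Schoenmakers, E. Solan, K. Vrieze. Perfect-information games with lower-semicontinuous payoffs. *Mathematics of Operations Research* 35(4), 742–755, 2010.
10. J. C. A. Main. Arena-independent memory bounds for Nash equilibria in reachability games. *STACS 2024*. Numbering is that of the extended version, arXiv:2310.02142.
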